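# Which Search Distributions Convexify More? Comparing Stochastic Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller and Glasmachers call a function $P$-weakly convex if its stochastic relaxations by the search distribution $P$ are convex at all large scales. We ask how this property depends on $P$. For atomless $P$, every $P$-weakly convex function is $Q$-weakly convex exactly when $Q$ is a location-scale mixture of $P$ with scales bounded below. Our main theorem characterizes the laws $P$ of which the Gaussian is such a mixture. Among real or rotation-invariant laws they are precisely the sub-Gaussian ones, and the scales can be confined to an arbitrarily short interval. Cramér's decomposition theorem therefore breaks down under the slightest randomization of scale. In general the Gaussian is not universal: some smooth, compactly supported density in the plane convexifies a function that no Gaussian convexifies. We also show that replacing ball or sphere sampling by Gaussian sampling costs a factor $2+O(n^{-1/2})$ in standard deviation in the worst case, and that a single distribution convexifies everything that any rapidly decreasing density does.

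**Keywords:** Global optimization · Stochastic relaxation · Weak convexity · Location-scale mixtures · Sub-Gaussian distributions

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be an objective and let $X$ be a random vector with law $P$. The **stochastic relaxation** of $f$ at scale $\sigma>0$ is
$$P^\sigma f(\theta):=\mathbb E f(\theta+\sigma X).$$
Following [1], $f$ is **$P$-weakly convex** if $P^\sigma f$ is convex for all large $\sigma$. The sufficient conditions in [1] treat all rapidly decreasing densities alike. This leaves open whether the choice of $P$ matters, and whether the customary Gaussian choice convexifies everything that other light-tailed choices do. We answer both questions.

**Algorithms.** Evolution strategies and random gradient-free methods draw Gaussian perturbations [2]. Bandit methods use balls and spheres [3], and simultaneous perturbation methods use random signs [4]. Our results transfer weak convexity from each of the latter distributions to the Gaussian. The objective only has to be continuous and of at most quadratic growth.

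**Motivation and Related Work.** Convexity after smoothing has been studied for particular classes of objectives [1, 5, 6], and search distributions have been compared by the smoothness they impose [7]. To our knowledge, they have not been compared by the functions they convexify.

The comparison leads to the question of when $Y+SX$ can be Gaussian, where $(Y,S)$ is independent of $X$ and $S$ is bounded away from zero. For constant $S$, Cramér's theorem [8] forces $X$ to be Gaussian. The closest positive result we know is due to Wilson [9], who writes $\mathcal N(0,1)$ as a mixture of uniform laws on intervals of length at least $2\sqrt{\log4}$. Hegazy, Leluc, Li and Dieuleveut [10] decompose it into shifted and scaled Irwin–Hall laws. Ling and Li [11] decompose multivariate densities into uniform laws on superlevel sets. Both constructions use arbitrarily small scales. We give a criterion for all laws in all dimensions, and we solve the analogue of Wilson's problem for balls up to a bounded error in the radius.

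We borrow three ideas. The duality in Section 3 is modelled on Blackwell's comparison of experiments [12]. Deconvolving several kernels at once through a Bézout identity is a classical use of results such as Hörmander's [13]. Making a signed measure positive by a wide convolution goes back to Ruzsa and Székely [14].

**Outline.** Section 2 gives an example and the definitions. Section 3 reduces the comparison to a mixture problem. Section 4 solves this problem for the Gaussian. Section 5 finds the sharp constant for balls and spheres. Section 6 constructs a distribution that the Gaussian cannot replace, and one that replaces all light-tailed distributions.

## 2 Changing the Search Distribution

We begin with a function for which the choice of distribution is decisive.

**Example 2.1.** Let $f(x)=x^2+x\sin x$. Its Gaussian relaxation is
$$\theta^2+\sigma^2+e^{-\sigma^2/2}(\theta\sin\theta+\sigma^2\cos\theta).$$
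The second derivative is unbounded below, so this is never convex, as observed in [6]. Now let $P$ have a Schwartz density whose Fourier transform is supported in $[-1,1]$. For $\sigma>1$ we have $\mathbb Ee^{i\sigma X}=\mathbb EXe^{i\sigma X}=0$. Hence $P^\sigma f(\theta)=\mathbb E(\theta+\sigma X)^2$ is strongly convex.

**Remark.** The example meets the hypotheses of the Filtering theorem as stated in [1]. That theorem therefore needs a further assumption on the disturbance, such as the boundedness present in its corollaries. We do not use it.

Throughout, search distributions have finite second moments and are not point masses. Objectives are continuous and satisfy $f(x)=O(1+|x|^2)$. We write $P_{y,s}$ for the law of $y+sX$. The symbol $\gamma_t$ denotes both $\mathcal N(0,t\,\mathrm{Id})$ and its density, and $\gamma:=\gamma_1$.

**Definition 2.2 (Threshold, Mixture).** The **convexity threshold** of $f$ is
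$$\sigma_P(f):=\inf\{\sigma^*>0: P^\sigma f\text{ is convex for all }\sigma>\sigma^*\}\in[0,\infty].$$
Let $I\subset(0,\infty)$ be nonempty and closed in $\mathbb R$. Then $\operatorname{Mix}(P,I)$ is the set of laws of $Y+SX$, where $S\in I$ and $(Y,S)$ is independent of $X\sim P$. Finally,
$$\rho(P,Q):=\sup\{r>0:Q\in\operatorname{Mix}(P,[r,\infty))\},\qquad \sup\emptyset:=0.$$

Thus $f$ is $P$-weakly convex if and only if $\sigma_P(f)<\infty$.

## 3 Transferring Convexity

Mixing preserves convexity. We show that every general transfer of convexity arises in this way. Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$.

**Lemma 3.1 (Separation).** *If a probability measure $Q$ is not in $\operatorname{Mix}(P,I)$, there is $\phi\in C_c^\infty(\mathbb R^n)$ with*
$$\int\phi\,dQ<-1<\inf_{y\in\mathbb R^n,\ s\in I}P^s\phi(y).$$

*Proof.* The set $\operatorname{Mix}(P,I)$ is convex. To see that it is weakly closed, let $Y_j+S_jX$ converge in law and let $X'$ be an independent copy of $X$. Then $S_j(X-X')$ is tight. Since $P$ is not a point mass, $S_j$ is tight, and hence so is $Y_j$. A subsequential limit of $(Y_j,S_j)$ represents the limit law.

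On probability measures, $C_c^\infty$ generates the weak topology. The Hahn–Banach theorem thus gives $\phi\in C_c^\infty$ with $\int\phi\,dQ<\inf P^s\phi(y)$. Letting $|y|\to\infty$ shows that the infimum is at most $0$. A positive multiple of $\phi$ has the stated property. ∎

In particular, let $\mathcal C(P,I)$ be the cone of non-negative multiples of elements of $\operatorname{Mix}(P,I)$. Testing against $1+\phi$ shows that any finite measure which is an integral of elements of this cone also lies in it.

The next lemma turns $\phi$ into a second derivative without creating negative curvature in other directions.

**Lemma 3.2 (Prescribing Curvature).** *For $\phi\in C_c^\infty(\mathbb R^n)$ and $\varepsilon>0$ there is $u\in C_c^\infty(\mathbb R^n)$ with*
$$|\partial_{11}u-\phi|\le\varepsilon\qquad\text{and}\qquad\nabla^2u\succeq\phi\,e_1e_1^T-\varepsilon\,\mathrm{Id}.$$

*Proof.* Write $x=(x_1,x')$ and set
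$$v(x):=\chi(x_1/R)\int_{-\infty}^{x_1}(x_1-t)\phi(t,x')\,dt.$$
The integral grows at most linearly and has bounded $x_1$-derivative. Hence $v\in C_c^\infty$ and $|\partial_{11}v-\phi|\le\varepsilon/3$ for large $R$. Let $\Pi$ be the projection onto $x'$. Young's inequality for the mixed terms gives a constant $C$ with
$$\nabla^2v\succeq(\phi-2\varepsilon/3)e_1e_1^T-C\,\mathbf 1_{\operatorname{supp}v}\,\Pi.$$
For large $L$, the convex function $w:=L\sqrt{1+|x'|^2}$ satisfies $\nabla^2w\succeq C\Pi$ on $\operatorname{supp}v$. Since $w$ is Lipschitz, the Hessian of $\chi(|x|/R')w$ is $\chi(|x|/R')\nabla^2w+O(1/R')$. Take $u:=v+\chi(|x|/R')w$ with $R'$ large. ∎

**Theorem 3.3 (Comparison).**

1. *If $\rho(P,Q)>0$, then $\sigma_Q(f)\le\sigma_P(f)/\rho(P,Q)$ for all $f$. The constant is optimal, even among functions $\frac12|x|^2+u$ with $u\in C_c^\infty$.*
2. *If $\rho(P,Q)=0$ and $P$ has no atoms, there is a smooth $f=\frac12|x|^2+g$ with $|g(x)|\le\log(2+|x|)$ such that $P^\sigma f$ is $\frac12$-strongly convex for all $\sigma\ge1$, while $Q^\tau f$ is convex for no $\tau>0$.*

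*Proof.* **Part 1.** If $Q$ is the law of $Y+SX$ with $S\ge r$, then
$$Q^\tau f(\theta)=\mathbb E\big[(P^{\tau S}f)(\theta+\tau Y)\big].$$
This is convex when $\tau r>\sigma_P(f)$, which proves the inequality.

For optimality, let $\tau<1/\rho(P,Q)$ and $I=[1,\infty)$. Then $Q_{0,\tau}\notin\operatorname{Mix}(P,I)$. Take $\phi$ from Lemma 3.1, take $u$ from Lemma 3.2, and let $f:=\frac12|x|^2+u$. For small $\varepsilon$ and all $s\in I$,
$$\nabla^2P^sf\succeq(1-\varepsilon)\mathrm{Id}+(P^s\phi)e_1e_1^T\succeq0,\qquad\partial_{11}Q^\tau f(0)\le1+\varepsilon+Q^\tau\phi(0)<0.\tag{1}$$
Hence $\sigma_P(f)\le1$ and $\sigma_Q(f)\ge\tau$.

**Part 2.** Now Lemma 3.1 applies to every $Q_{0,\tau}$. By continuity in $\tau$, there are compact intervals $J_1,J_2,\dots$ with union $(0,\infty)$, functions $\phi_k\in C_c^\infty$ and constants $c_k>0$ such that
$$P^s\phi_k\ge-1\quad(s\ge1),\qquad Q^\tau\phi_k(0)\le-1-c_k\quad(\tau\in J_k).$$
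Since $P$ has no atoms, the measure of a ball tends to $0$ with its radius, uniformly in the center. Therefore $(y,s)\mapsto P^s\phi_k(y)$ vanishes at infinity on $\mathbb R^n\times[1,\infty)$. On compact subsets, $P^s[\chi(|\cdot|/R)](y)\to1$ uniformly as $R\to\infty$. For large $R$, the function $\tilde\phi_k:=5c_k^{-1}(\phi_k+\chi(|\cdot|/R))$ thus satisfies
$$P^s\tilde\phi_k\ge-2^{-k-2}\quad(s\ge1),\qquad Q^\tau\tilde\phi_k(0)\le-5\quad(\tau\in J_k).$$
Apply Lemma 3.2 to $\tilde\phi_k$ with $\varepsilon=2^{-k-2}$ to obtain $u_k$. Let $D_k$ be the central second difference quotient in direction $e_1$, with a sufficiently small step. Then
$$\nabla^2P^su_k\succeq-2^{-k-1}\mathrm{Id}\quad(s\ge1),\qquad D_kQ^\tau u_k(0)\le-3\quad(\tau\in J_k).$$

Each $Q^\tau u_j$ vanishes at infinity, locally uniformly in $\tau$. We can therefore choose points $x_k$ inductively, so far out that

- the supports of the functions $u_k(\cdot-x_k)$ form a locally finite family,
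- $|u_k(x-x_k)|\le2^{-k}\log(2+|x|)$ for all $x$, and
- $|D_kQ^\tau u_j(x_k-x_j)|\le2^{-j}$ for all $j\ne k$ and $\tau\in J_k$.

Let $g:=\sum_ku_k(\cdot-x_k)$. Relaxations of $g$ may be computed termwise. For $\sigma\ge1$, the function $P^\sigma f$ is then a pointwise limit of $\frac12$-strongly convex functions. For $\tau\in J_k$, we have $D_kQ^\tau f(x_k)\le1-3+1<0$. ∎

Recall that $P$ is *self-decomposable* if $P_{0,\tau}\in\operatorname{Mix}(P,\{1\})$ for all $\tau>1$. The proof of Part 1, with $Q=P$ and with $I=\{1\}$ in (1), tells us when increasing the scale is safe.

**Corollary 3.4 (Persistence).** *Convexity of $P^\sigma f$ implies convexity of $P^\tau f$, for all $f$ and all $\tau>\sigma$, if and only if $P$ is self-decomposable.*

Self-decomposable laws are infinitely divisible, so non-degenerate ones have unbounded support. For every bounded search distribution, more smoothing can therefore destroy convexity.

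## 4 Gaussian Relaxations

We now decide when $\rho(P,\gamma)>0$. Let $M(z):=\mathbb Ee^{z\cdot X}$ be the Laplace transform of $P$, where the dot product is extended bilinearly to $\mathbb C^n$. We call $P$ **sub-Gaussian** if $M(\eta)\le e^{C(1+|\eta|^2)}$ on $\mathbb R^n$ for some $C$.

**Definition 4.1 (Admissibility).** Let $I\subseteq[1,\infty)$ be closed. The law $P$ is **$I$-admissible** if $M$ is finite on $\mathbb R^n$ and there is $C>0$ with the following property. For all $\lambda,\xi\in\mathbb R^n$ there are $s\in I$ and $y\in\mathbb R^n$ such that
$$e^{y\cdot\eta}M(s(\lambda+\eta))\le e^{C(1+|\xi|^2+|\eta|^2)}\,\big|M(s(\lambda+i\xi))\big|\qquad\text{for all }\eta\in\mathbb R^n.\tag{ADM}$$

In words, for each exponential tilt $\lambda$ and each frequency $\xi$, some tilted copy of $P$ is well concentrated and damps that frequency no more than a fixed Gaussian does.

We use the following case of Skoda's division theorem [15, Théorème 1]. Let $\Omega\subset\mathbb C^n$ be a ball, $\psi$ plurisubharmonic, and $g=(g_1,\dots,g_p)$ holomorphic on $\Omega$ with $p>n$. If $A:=\int_\Omega|g|^{-4n-2}e^{-\psi}<\infty$, there is a holomorphic $H=(H_1,\dots,H_p)$ with
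$$\sum_j g_jH_j=1,\qquad\int_\Omega|H|^2|g|^{-4n}e^{-\psi}\le2A.$$
It yields a signed representation of the Gaussian, with bounds that are uniform in the tilt.

**Lemma 4.2 (Signed Representation).** *Let $P$ be $I$-admissible. There are $B\ge1$, weights $w_j>0$ with $\sum_{j\ge1}w_j=1$, and Borel maps $y_j:\mathbb R^n\to\mathbb R^n$ and $s_j:\mathbb R^n\to I$ with the following properties. Let $\mu_j^\lambda$ be the probability measure proportional to $e^{\lambda\cdot x}P_{y_j(\lambda),s_j(\lambda)}(dx)$, and let $\mu^\lambda:=\sum_jw_j\mu_j^\lambda$. Then for every $\lambda\in\mathbb R^n$:*

1. *$\int e^{\eta\cdot x}\mu^\lambda(dx)\le Be^{B|\eta|^2}$ for all $\eta\in\mathbb R^n$.*
2. *For every $t\ge4B$ there are real functions $h_j$ with $|h_j|\le2^nB\gamma_{2t}$ and $\gamma_t=\sum_jw_j\,\mu_j^\lambda*h_j$.*

*Proof.* A pair $(s,y)$ satisfying (ADM) at $(\lambda,\xi)$ satisfies it in a neighborhood with constant $2C+1$. This follows from $|\eta+d|^2\le2|\eta|^2+2|d|^2$ and continuity, since $M(s(\lambda+i\xi))\ne0$. After enlarging $C$ and passing to a countable cover, we may assume that $(s,y)$ is a Borel function of $(\lambda,\xi)$. No constant below depends on $\lambda$.

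**One copy for each complex point.** Given $\zeta_0=a+ib\in\mathbb C^n$, take the pair $(s,y)$ belonging to $(\lambda+a,b)$. The probability measure proportional to $e^{\lambda\cdot x}P_{y,s}$ has Laplace transform
$$F(\zeta)=e^{y\cdot\zeta}M(s(\lambda+\zeta))/M(s\lambda).$$
Condition (ADM) reads
$$F(a+\eta)\le e^{C(1+|b|^2+|\eta|^2)}|F(\zeta_0)|.$$
Setting $\eta=-a$ bounds $|F(\zeta_0)|$ from below. Setting $\eta=a$, and using $F(a)^2\le F(2a)$ and $|F(\zeta_0)|\le F(a)$, gives $F(a)\le e^{C(1+|\zeta_0|^2)}$. Since $|F(\zeta)|\le F(\operatorname{Re}\zeta)$, we obtain
$$|F(\zeta_0)|\ge e^{-C(1+|\zeta_0|^2)},\qquad|F(\zeta)|\le e^{3C(1+|\zeta_0|^2+|\zeta|^2)}\quad(\zeta\in\mathbb C^n).$$
By Cauchy's estimates, half of the lower bound persists on the ball about $\zeta_0$ of radius $e^{-C_1(1+|\zeta_0|^2)}\le1$, for a suitable $C_1$.

**A Bézout identity.** Cover $\mathbb C^n$ by such balls, with centers $\zeta_j$ that do not depend on $\lambda$. Using nets in unit shells, we can arrange that at most $e^{C_2(1+R^2)}$ centers have $|\zeta_j|\le R$. Let $y_j,s_j,F_j$ belong to $\zeta_j$. Choose $w_j$ proportional to $e^{-(C_2+3C+1)|\zeta_j|^2}$ and set $g_j:=w_jF_j$. Then
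$$\sum_j|g_j(\zeta)|\le e^{C_3(1+|\zeta|^2)},\qquad\max_{j:\,|\zeta_j|\le|\zeta|+1}|g_j(\zeta)|\ge e^{-C_3(1+|\zeta|^2)}.\tag{2}$$
The first inequality gives property 1.

For large $R$, apply Skoda's theorem on $\{|\zeta|<R\}$ to those $g_j$ with $|\zeta_j|\le R+1$, taking $\psi=((4n+2)C_3+1)|\zeta|^2$. By (2), the solution satisfies $\int|H|^2e^{-C_4|\zeta|^2}\le C_4$ with $C_4$ independent of $R$. The mean value inequality on unit balls gives $|H_j(\zeta)|\le Be^{B|\zeta|^2}$ for $|\zeta|<R-1$. Set the remaining $H_j$ to zero and let $R\to\infty$. Montel's theorem, a diagonal argument and dominated convergence produce entire functions with
$$\sum_jw_jF_jH_j=1,\qquad|H_j(\zeta)|\le Be^{B|\zeta|^2}.\tag{3}$$

**Fourier inversion.** For $t\ge4B$ define
$$h_j(x):=(2\pi)^{-n}\int_{\mathbb R^n}H_j(i\xi)e^{-t|\xi|^2/2-i\xi\cdot x}\,d\xi.$$
Shift the contour from $i\xi$ to $\eta+i\xi$ with $\eta=x/(2t)$. This gives
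$$|h_j(x)|\le B(2\pi)^{-n}e^{t|\eta|^2-\eta\cdot x}\int e^{-t|\xi|^2/4}d\xi=2^nB\gamma_{2t}(x).$$
By (3), the function $\sum_jw_j\mu_j^\lambda*h_j$ has the same Fourier transform as $\gamma_t$. Replace each $h_j$ by its real part. ∎

To obtain a positive representation, we average over all tilts. This gives a mixture that is close to Gaussian even far out in the tails, and Lemma 4.2 removes the remaining error.

**Theorem 4.3 (Gaussian Mixtures).** *Let $I\subseteq[1,\infty)$ be closed and nonempty. Then $\gamma_t\in\operatorname{Mix}(P,I)$ for some $t>0$ if and only if $P$ is $I$-admissible. In particular, $\rho(P,\gamma)>0$ if and only if $P$ is $[1,\infty)$-admissible.*

*Proof.* **Necessity.** Let $Y+SX\sim\gamma_t$. Then $M(S\lambda)<\infty$ almost surely and $S\ge1$, so $M(\lambda)<\infty$. Fix $\lambda$ and $\xi$. Tilting by $e^{\lambda\cdot x}$, normalizing and translating by $-t\lambda$ maps $\gamma_t$ to itself. Hence $\gamma_t=\int\mu_{y,s}\,d\pi(y,s)$ for a probability measure $\pi$ on $\mathbb R^n\times I$, where $\mu_{y,s}$ has Laplace transform
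$$F_{y,s}(\zeta)=e^{y\cdot\zeta}M(s(\lambda+\zeta))/M(s\lambda).$$
Put $A_{y,s}:=\int e^{|x|^2/4t}d\mu_{y,s}$. We have
$$\int A_{y,s}\,d\pi=2^{n/2},\qquad\int|F_{y,s}(i\xi)|\,d\pi\ge e^{-t|\xi|^2/2}.$$
Some $(y,s)$ therefore satisfies $A_{y,s}\le2^{n/2}e^{t|\xi|^2/2}|F_{y,s}(i\xi)|$. Since $F_{y,s}(\eta)\le A_{y,s}e^{t|\eta|^2}$, this gives (ADM).

**Sufficiency.** Let $t\ge8B$ and $k_\lambda:=\mu^\lambda*\gamma_t$. For real $\beta$ with $|\beta|\le\beta_0:=(2^nB)^{-1}$, Lemma 4.2 gives
$$\gamma_t*(k_\lambda+\beta\delta_0)=\sum_jw_j\,\mu_j^\lambda*(\gamma_{2t}+\beta h_j),\qquad\gamma_{2t}+\beta h_j\ge0.$$
Multiply this identity by $e^{-\lambda\cdot x}$, an operation that respects convolution. On the left, $\gamma_t$ becomes a multiple of a translate of itself, and the total mass stays finite. On the right, each $\mu_j^\lambda$ becomes a multiple of $P_{y_j,s_j}$, so the result lies in $\mathcal C:=\mathcal C(P,I)$. This cone is translation invariant. Taking $\lambda=a/2t$, we conclude that
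$$\gamma_t*\nu_a\in\mathcal C,\qquad\nu_a(dx):=e^{-a\cdot(x-a)/2t}\,k_{a/2t}(x-a)\,dx+\beta(a)\,\delta_a(dx),\tag{4}$$
for every $a\in\mathbb R^n$ and every Borel function $\beta$ with $|\beta|\le\beta_0$.

Now use the identity $\gamma_{2t}(a)e^{-a\cdot(x-a)/2t}=\gamma_{2t}(x)e^{|x-a|^2/4t}$. It shows that $\int\nu_a\,\gamma_{2t}(a)\,da$ has density
$$\gamma_{2t}(x)\big(J_t(x)+\beta(x)\big),\qquad J_t(x):=\int e^{|u|^2/4t}\,k_{(x-u)/2t}(u)\,du.$$
Substitute $u=\sqrt t\,v$ in $J_t$, and note that
$$t^{n/2}k_\lambda(\sqrt t\,v)=\int\gamma_1(v-z/\sqrt t)\,\mu^\lambda(dz).$$
By property 1 of Lemma 4.2, this equals $\gamma_1(v)+O(t^{-1/2})$ uniformly in $\lambda$ and $v$. By the same property it is at most $B\gamma_1(v)e^{|v|^2/8}$. Dominated convergence gives
$$J_t(x)\longrightarrow\int e^{|v|^2/4}\gamma_1(v)\,dv=2^{n/2}\qquad(t\to\infty),$$
uniformly in $x$. For large $t$ we may thus choose $\beta:=2^{n/2}-J_t$. Integrating (4) against $\gamma_{2t}(a)\,da$ yields $2^{n/2}\gamma_{3t}\in\mathcal C$. ∎

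To check admissibility we use Cartan's minimum modulus theorem [16, Chapter I, Theorem 11]. For $0<\delta<1$ there is $c_\delta$ such that every entire $F$ with $F(0)=1$ satisfies
$$\log|F(u)|\ge-c_\delta\log\max_{|v|\le2eR}|F(v)|$$
for all $|u|\le R$ outside discs of total radius at most $\delta R$.

**Lemma 4.4 (Good Scales).** *Let $m=e^\Lambda$ be the Laplace transform of a centered sub-Gaussian law on $\mathbb R$, and let $0<\varepsilon<1$. There are $K,C$ such that, for all $T,b\in\mathbb R$, the inequalities*
$$\Lambda(sT+u)\le\Lambda(sT)+\Lambda'(sT)u+Ku^2\quad\text{for all }u\in\mathbb R,\tag{5}$$
$$|m(s(T+ib))|\ge e^{-C(1+b^2)}m(sT)\tag{6}$$
*hold for all $s\in[1,2]$ outside a set of measure at most $3\varepsilon$.*

*Proof.* The function $\Lambda$ is convex, non-negative and $O(t^2)$. Hence $|\Lambda'(t)|\le A|t|$ for some $A>0$, and $|m(u)|\le e^{A|u|^2}$.

**Inequality (5).** Let $K:=12A/\varepsilon$. The case $T=0$ is clear. Otherwise, $\Lambda''$ has mass at most $6A|T|$ on $[-3|T|,3|T|]$. The uncentered Hardy–Littlewood maximal inequality on $\mathbb R$ has constant $2$. Outside a set of $s$ of measure $\varepsilon$, it gives
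$$|\Lambda'(sT+u)-\Lambda'(sT)|\le K|u|\qquad\text{for }|u|\le|T|.$$
For $|u|>|T|$ the left side is at most $5A|u|$. Integration gives (5).

**Inequality (6).** Let $\omega:=T+ib$ and $R:=1+|b|$. If $|\omega|\le2R$, apply Cartan's theorem to $v\mapsto m(v\omega)$ on $|v|\le2$. It gives $|m(s\omega)|\ge e^{-O(R^2)}$ outside a set of measure $\varepsilon$, while $m(sT)\le e^{16AR^2}$.

If $|\omega|>2R$, split $[1,2]$ into equal intervals of length $\ell\in[R/(2|\omega|),R/|\omega|]$. The intervals on which (5) fails everywhere have total length at most $\varepsilon$. In any other interval, choose $s_0$ satisfying (5) and set
$$F(u):=e^{-\Lambda'(s_0T)u}\,m(s_0T+u)/m(s_0T).$$
Then $F(0)=1$ and $|F(u)|\le e^{K|u|^2}$. As $s$ runs through the interval, $u=s\omega-s_0T$ moves along a segment in $|u|\le3R$ at speed $|\omega|$. Apply Cartan's theorem with discs of total radius $\varepsilon R/4$. We get $|F(u)|\ge e^{-O(R^2)}$ outside a set of $s$ of measure $\varepsilon\ell$. Finally, (5) at $s_0$ gives
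$$|m(s\omega)|=|F(u)|\,m(s_0T)\,e^{\Lambda'(s_0T)(s-s_0)T}\ge|F(u)|\,m(sT)\,e^{-KR^2}.\qquad∎$$

**Corollary 4.5 (Sub-Gaussian Laws).** *Let $n=1$, or let $P$ be rotation invariant. The following are equivalent.*

1. *$P$ is sub-Gaussian.*
2. *For every $\varepsilon>0$ there is $(Y,S)$, independent of $X\sim P$, such that $1\le S\le1+\varepsilon$ and $Y+SX\sim\gamma_t$ for some $t$.*
3. *There is $C$ with $\sigma_\gamma(f)\le C\sigma_P(f)$ for all $f$.*

*Statements 2 and 3 also hold for every finite sum of linear images of independent sub-Gaussian variables of these two kinds. This includes all sub-Gaussian product measures.*

*Proof.* By Theorem 3.3, statement 2 implies statement 3. If statement 3 holds, the construction (1) shows that $\rho(P,\gamma)>0$. Then (ADM) at $\lambda=\xi=0$ gives statement 1.

For the remaining claims, we show that for each $\delta>0$ there is $C$ such that, for every $(\lambda,\xi)$, (ADM) can be satisfied with all $s\in[1,2]$ outside a set of measure $\delta$. This property is preserved by translations, linear images and convolutions. For $\delta<\min(\varepsilon,1)$ it implies $[1,1+\varepsilon]$-admissibility, so Theorem 4.3 applies.

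For $n=1$ the property follows from Lemma 4.4 with $y=-s\Lambda'(s\lambda)$.

For rotation-invariant $P$, let $m=e^\Lambda$ be the Laplace transform of a coordinate. Then $M(z)=m(\omega)$ whenever $\omega^2=z\cdot z$. For $z=\lambda+i\xi$, choose $\omega=T+ib$ with $T\ge0$. We have $T^2-b^2=|\lambda|^2-|\xi|^2$ and $T^2+b^2\le|\lambda|^2+|\xi|^2$. Hence $|b|\le|\xi|$ and $0\le|\lambda|^2-T^2\le|\xi|^2$. It follows that $\Lambda(s|\lambda|)-\Lambda(sT)\le2A|\xi|^2$, and (6) yields
$$|M(sz)|\ge e^{-C'(1+|\xi|^2)}M(s\lambda).$$
Next apply (5) with $|\lambda|$ in place of $T$ and $u=s(|\lambda+\eta|-|\lambda|)$. For $\lambda\ne0$ we have
$$|u|\le2|\eta|,\qquad u\le s\,\frac{2\lambda\cdot\eta+|\eta|^2}{2|\lambda|},\qquad0\le\Lambda'(s|\lambda|)\le2A|\lambda|.$$
Thus $e^{y\cdot\eta}M(s(\lambda+\eta))\le e^{C'|\eta|^2}M(s\lambda)$ with $y=-s\Lambda'(s|\lambda|)\lambda/|\lambda|$. For $\lambda=0$ take $y=0$. The two estimates combine to give (ADM). ∎

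For $\varepsilon=0$, statement 2 holds only for Gaussian $P$, by Cramér's theorem.

**Corollary 4.6 (Stencils and Convex Bodies).** *If $P$ has finite support, or is uniform on a convex body, then $\rho(P,\gamma)>0$.*

*Proof.* Let $D$ be the diameter of the support. The Hessian of $\log M$ is a covariance matrix and hence at most $D^2\mathrm{Id}$. With $y=-s\nabla\log M(s\lambda)$, it therefore suffices to find $s\ge1$ in a fixed bounded set such that
$$|M(s(\lambda+i\xi))|\ge e^{-C(1+|\xi|^2)}M(s\lambda).\tag{7}$$

Suppose the support is $\{x_1,\dots,x_N\}$. Dirichlet's approximation theorem gives an integer $1\le s\le6^N$ with $\cos(s\xi\cdot x_k)\ge\frac12$ for all $k$. This implies (7).

Now let $P$ be uniform on a convex body $K$. Translation does not affect (7), so assume that $0\in K$ maximizes $\lambda\cdot x$ over $K$. Then $N(s):=M(s\lambda)$ is non-increasing. Also $s^nN(s)=|K|^{-1}\int_{sK}e^{\lambda\cdot x}dx$ is non-decreasing. Put $s_0:=1/(1+D|\xi|)$ and
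$$\Psi(v):=M\big((v+s_0/2)(\lambda+i\xi)\big)/N(s_0).$$
On the disc $|v-2|<2$ we have $|\Psi|\le E:=2^ne^{2D|\xi|}$. Moreover, $|\Psi(s_0/2)|\ge\cos1>\frac12$. Slit the disc along $[1,\frac32]$. By Hopf's lemma, the slit has harmonic measure at least $cs_0$ at the point $s_0/2$, where $c>0$ is absolute. The two-constants theorem gives
$$\log\max_{[1,3/2]}|\Psi|\ge-\frac{\log(2E)}{cs_0}\ge-C(1+|\xi|^2).$$
Since $N(s_0)\ge N(s)$ for $s\in[1,2]$, we obtain (7). ∎

## 5 Balls and Spheres

The constants of Section 4 are not explicit. For balls and spheres, a direct construction gives the optimal scale up to a bounded error. Let $\mathsf U_n$ and $\mathsf B_n$ be the uniform laws on the unit sphere and the unit ball of $\mathbb R^n$.

**Theorem 5.1 (Optimal Radius).** *For $n\ge2$,*
$$\tfrac12\sqrt{n-1}\le\rho(\mathsf U_{n+2},\gamma)\le\rho(\mathsf B_n,\gamma)\le\tfrac12\sqrt n+O(1).$$

*Proof.* The middle inequality holds because projection onto $n$ coordinates maps $\mathsf U_{n+2}$ to $\mathsf B_n$ and preserves standard Gaussians.

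**Lower bound.** Work in $\mathbb R^{n+2}$, and put $D:=\sqrt{n-1}$ and $p:=D^2/2$. The restriction of $\gamma$ to $|x|\ge D$ is a mixture of centered spheres of radius at least $D$. We fill the ball $|x|<D$ with spheres that touch its boundary from inside.

For $0<v<D^2$, let $Y$ be uniform on the centered sphere of radius $(D-\sqrt v)/2$. Let $S:=(D+\sqrt v)/2\ge D/2$ and $X\sim\mathsf U_{n+2}$. The cosine of the angle between $X$ and $Y$ has density proportional to $(1-c^2)^p$. Thus $Y+SX$ is rotation invariant, and $w=|Y+SX|^2$ has density proportional to
$$(w-v)^p(D^2-w)^p\qquad\text{on }[v,D^2].\tag{8}$$
Under $\gamma$, the variable $w=|x|^2$ has density proportional to $w^{p+1/2}e^{-w/2}$. Because $p/D^2=\frac12$, we have for $w<D^2$
$$e^{-w/2}(1-w/D^2)^{-p}=\exp\Big(p\sum_{k\ge2}\frac{(w/D^2)^k}{k}\Big)=\sum_{k\ge0}c_kw^k\qquad\text{with all }c_k\ge0.$$
The beta integral now gives
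$$w^{p+1/2}e^{-w/2}=\int_0^w(w-v)^p(1-w/D^2)^p\sum_{k\ge0}\frac{c_k\,v^{k-1/2}}{\mathrm B(k+\frac12,p+1)}\,dv.$$
This is a non-negative mixture of the densities (8). Hence $\rho(\mathsf U_{n+2},\gamma)\ge D/2$.

**Upper bound.** Suppose $\gamma$ is a mixture of uniform laws on balls of radius at least $R$ in $\mathbb R^n$. Comparing variances gives $R^2\le n+2$, so we may assume $n\ge5$. Let $V\sim\gamma_{1/\sqrt n}$ and $\psi_s(y):=\Pr(|y+V|\le s)$.

Convolving the mixture with the law of $V$ represents $\gamma_{1+1/\sqrt n}$ as a positive mixture of translates of the functions $\psi_s$. At the origin, the Laplacian of this Gaussian density is $-\kappa$ times its value, where
$$\kappa:=\frac n{1+1/\sqrt n}\ge\max\{n/2,\ n-\sqrt n\}.$$
So there are $s\ge R$ and $y$ such that $\psi:=\psi_s$ satisfies $\Delta\psi(y)\le-\kappa\psi(y)$. We use this inequality twice.

First, write $\log\psi(y)=L(r)$ with $r=|y|$. The function $\psi(y)e^{\sqrt n|y|^2/2}$ is a Laplace transform, hence log-convex, so $L''\ge-\sqrt n$. If $r>0$, then
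$$-\kappa\ge L''+(L')^2+\frac{n-1}rL'\ge-\sqrt n-\frac{n^2}{4r^2}.$$
In all cases, $r^2\le n^2/(4(n-2\sqrt n))=n/4+O(\sqrt n)$.

Second, $\Delta\psi(y)$ is the covariance of $n|V|^2$ and $\mathbf 1_{\{|y+V|\le s\}}$. The first variable has variance $2n^2$. Therefore
$$\tfrac n2\psi(y)\le\sqrt2\,n\sqrt{\psi(y)(1-\psi(y))},$$
which gives $\Pr(|y+V|>s)\ge\frac19$. The variable $|y+V|^2$ has mean $r^2+\sqrt n$ and variance $4r^2/\sqrt n+2$. By Chebyshev's inequality,
$$R^2\le s^2\le r^2+\sqrt n+3\sqrt{4r^2/\sqrt n+2}\le n/4+O(\sqrt n).\qquad∎$$

The sphere of radius $\sqrt n$ and the ball of radius $\sqrt{n+2}$ have identity covariance. Theorem 3.3 therefore gives the following.

**Corollary 5.2 (Factor Two).** *Let $P$ be uniform on a sphere or a ball in $\mathbb R^n$, with identity covariance. The least constant $C$ such that $\sigma_\gamma(f)\le C\sigma_P(f)$ for all $f$ is $2+O(n^{-1/2})$.*

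There is no inequality in the opposite direction, since mixtures of Gaussians have unbounded support. Gaussian sampling thus convexifies strictly more functions than ball or sphere sampling.

## 6 Beyond the Gaussian

Corollaries 4.5 and 4.6 suggest that the Gaussian can replace every bounded search distribution. This fails in every dimension above one.

**Theorem 6.1 (Non-universality).** *Let $n\ge2$. There are a law $P$ with an even density in $C_c^\infty(\mathbb R^n)$ and a smooth function $f=\frac12|x|^2+g$ with $|g(x)|\le\log(2+|x|)$ such that*

- *$P^\sigma f$ is $\frac12$-strongly convex for all $\sigma\ge1$, and*
- *no Gaussian relaxation of $f$ is convex, whatever its covariance.*

*Proof.* We build a law whose tilts concentrate on segments, with lengths chosen to annihilate one fixed frequency. Let $H$ have density proportional to $e^{-1/h}$ on $(0,1)$, and let $V:=H^{-2}$. Define
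$$a:=\pi\,\frac{\lceil V/j!\rceil}{V/j!}\qquad\text{when }\ \frac{j!}2\le V<\frac{(j+1)!}2.$$
Then $\pi\le a\le2\pi$. Let $U$ be uniform on $[-1,1]$ and independent of $H$. Let $\tilde P$ be the law of $(aU,-H,0,\dots,0)$, and let $M$ be its Laplace transform.

Write $\mathbb E_t$ for expectation after tilting by $e^{-tH}$. For $s\ge1$ and $t:=s\,j!$,
$$\frac{M(s(j!\,e_2+ie_1))}{M(s\,j!\,e_2)}=\mathbb E_t\Big[\frac{\sin(sa)}{sa}\Big].\tag{9}$$
Under the tilt, $\sqrt t\,H$ has density proportional to $e^{-\sqrt t(v+1/v)}$ on $(0,\sqrt t)$. Hence $V/t\to1$ in probability as $t\to\infty$.

If $s>j/4$, the modulus of (9) is at most $4/(\pi j)$. If $s\le j/4$ and $V/t\in[\frac12,2]$, then $j!/2\le V<(j+1)!/2$. In that case $sa=\pi kt/V$ for an integer $k\ge1$, so
$$\Big|\frac{\sin(sa)}{sa}\Big|\le\frac{|sa-\pi k|}{sa}=|1-V/t|.$$
Consequently, (9) tends to $0$ as $j\to\infty$, uniformly in $s\ge1$. This contradicts (ADM) with $\lambda=j!\,e_2$, $\xi=e_1$ and $\eta=0$. By Theorem 4.3, $\rho(\tilde P,\gamma)=0$.

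Let $P$ be the convolution of $\tilde P$, its reflection in the origin, and an even density in $C_c^\infty$. Then $\operatorname{Mix}(P,I)\subseteq\operatorname{Mix}(\tilde P,I)$, so $\rho(P,\gamma)=0$. Theorem 3.3 supplies $f$ with no convex isotropic Gaussian relaxation. If the relaxation with covariance $\Sigma$ were convex, convolving it with $\mathcal N(0,t\,\mathrm{Id}-\Sigma)$ for large $t$ would give a convex isotropic one. ∎

**Remark.** The disturbance $g$ cannot be taken bounded, because then $\nabla^2(\gamma^\sigma g)=O(\sigma^{-2})$ uniformly.

A universal distribution does exist if we allow heavier tails. The construction adapts the idea of [14].

**Theorem 6.2 (Universality).** *There is a search distribution $Q$ on $\mathbb R^n$ with the following property. For every $P$ with $\mathbb E|X|^{n+3}<\infty$ there is $C_P$ such that convexity of $P^\sigma f$ at a single scale $\sigma$ implies $\sigma_Q(f)\le C_P\sigma$.*

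*Proof.* Let $W(x):=(1+|x|)^{n+3}$. Convolve $1/W$ with a Schwartz density whose Fourier transform has compact support, and normalize. The resulting density $q$ has a finite second moment, $\hat q$ has compact support, and $q(x-y)\le W(y)q(x)$. Let $Q$ have density $q$.

Choose a real Schwartz function $\varphi$ with $\hat\varphi=1$ on $\operatorname{supp}\hat q$, and put $d_r:=\varphi-P_{0,r}*\varphi$. The moment assumption and dominated convergence give $\int|d_r|W\to0$ as $r\to0$. For all $r$ below some $r_0>0$ this integral is at most $\frac12$, and then $|d_r^{*k}*q|\le2^{-k}q$. Therefore
$$\nu:=q+\sum_{k\ge1}d_r^{*k}*q\ge0.$$
The transform $\hat\nu$ vanishes outside $\operatorname{supp}\hat q$. On this support, $\hat\nu\,\widehat{P_{0,r}}=\hat\nu(1-\hat d_r)=\hat q$. Hence $Q=P_{0,r}*\nu$ with a probability density $\nu$. It follows that $Q^{\sigma/r}f$ is an average of translates of $P^\sigma f$. Take $C_P=1/r_0$. ∎

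## 7 Conclusion

Weak convexity depends on the search distribution, and location-scale mixtures govern this dependence, including the optimal constants. Gaussian sampling inherits the convexity guarantees of all real or rotation-invariant sub-Gaussian laws, their products, finite stencils and uniform laws on convex bodies. For balls and spheres in high dimension, the worst-case cost is a doubling of the standard deviation. The Gaussian nevertheless fails to replace some smooth, compactly supported distributions, whereas one band-limited distribution replaces them all.

**Future Work.** Our bound for random sign vectors depends on the dimension, and we do not know whether it must. The exact value of $\rho(\mathsf B_n,\gamma)$ for $n\ge2$ is not determined here. It would also be useful to sample the pair $(Y,S)$ of Corollary 4.5 efficiently, since scales bounded below are what permits fixed-length coding in the quantization schemes of [10].
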